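\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\fin}{\hfill$\square$}
\renewcommand{\qedsymbol}{$\blacksquare$}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Loss-Uniform Time-Varying Turnpikes in District Heating Networks:
A Resonance Criterion and Sharp Rates for Prescribed Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive control of district heating networks (DHNs) relies on the turnpike phenomenon.
Stability of the thermal dynamics explains this phenomenon only on the time scale of the heat losses, which is long in a well-insulated network.
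We determine what remains as the losses tend to zero.
We consider connected networks with bounded producers, unconstrained temperatures, a quadratic cost satisfying a strict convexity condition in the temperatures, and a demand that lies strictly inside the production range on average.
The producers may saturate in any pattern.
For prescribed, possibly time-varying mass flows, we prove that the temperatures have an exponential turnpike for all bounded Lipschitz prices and bounded temperature references, uniformly in the losses, if and only if the demand is \emph{nonresonant}.
For a periodic demand, this means that its mean is not a total output attainable with every producer at one of its limits.
For nonresonant demand and $\alpha$-H\"older prices with $\alpha<1$, the worst-case root mean square distance to the turnpike at time $\tau$ of a long horizon has the exact order $\tau^{-(1+\alpha)/(1-\alpha)}$, up to the time scale of the losses.
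For resonant demand, the order is $1/\tau$.
The squares of these powers give the order of the least worst-case excess cost per unit time among all controllers with forecasts of length $\tau$, and model predictive control attains it by re-planning after half of its horizon.
The upper bounds also hold for optimized mass flows if the pumping cost is sufficiently convex.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================
A district heating network (DHN) stores energy in the water that it circulates.
An operator with several producers can use this storage to buy heat when it is cheap, and model predictive control (MPC) is a natural way to do so.
How far ahead the controller has to look is decided by the turnpike phenomenon \cite{FG22}: away from the ends of a long horizon, the solutions of an optimal control problem (OCP) approach one common trajectory.
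When prices and demands change over time, so does this trajectory.

Rose, Gernandt, Faulwasser, and Schiffer \cite{Rose25} formulate DHN operation as a singular linear-quadratic OCP with input bounds and study the exactness of its time-varying turnpike.
They assume constant mass flows, positive heat losses, strict dissipativity, and a turnpike on which no producer is at a limit.
Their motivation is the lack of closed-loop guarantees under time-varying prices and demands.
They leave MPC design, partially saturated inputs, and varying mass flows open.
Saturation is the normal situation in economic dispatch, where cheap plants run at full load and expensive ones are off.
While all producers are saturated, a surplus of stored energy disappears only through heat losses.
Thus, a guarantee based on stability alone requires ever longer forecasts as the insulation improves.
We ask when this is a real obstruction.

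General turnpike theory does not answer this question.
Exponential estimates are available for hyperbolic optimality systems without active constraints \cite{TZ15}, including problems with semidefinite weights \cite{FLT26}.
For time-invariant problems with a regular input cost and an invertible system matrix, \cite{EKPZ22} allows a saturated turnpike but gives no rate.
It is known that exponential estimates can fail at the boundary of the input set \cite[Rem.~4.3]{BCST26}.
For time-varying problems, MPC performance can be deduced from a turnpike property \cite{GP20} or from decaying perturbation bounds \cite{Lin22}.
Under constraints, the exponential bounds in \cite{Lin22,SAZ22} rest on regularity of the active constraints along the optimal solution, which is not known beforehand.
Finite forecast horizons for a single store \cite{CFGZ14} come from hard limits on its level, which the present model does not have.

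Our starting point is that energy conservation can supply the missing regularity.
If the demand cannot be met for long with each producer held at a fixed limit, then some producer must repeatedly switch or run at part load.
With continuous prices, this marginal producer reacts to any change in the value of stored heat, and its reaction restores the turnpike.
This leads to three contributions.
First, we prove a turnpike estimate for the temperatures whose hypotheses concern only the data and whose constants do not depend on the losses (Theorem~\ref{thm:turnpike}).
Its rate is set by the regularity of the prices and by a nonresonance condition on the demand.
Second, we bound the excess cost of MPC without terminal ingredients (Theorem~\ref{thm:mpc}).
Both results require a connected network, a convexity condition on the cost, and a capacity reserve on average.
They cover prescribed flows, as well as optimized flows with a sufficiently convex pumping cost.
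Third, for every such network with prescribed flows, we prove lower bounds that match the algebraic rates, in the worst case over prices and temperature references (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
Hence, for prescribed flows, nonresonance is necessary and sufficient for a loss-uniform exponential turnpike (Theorem~\ref{thm:criterion}).

Several tools are borrowed.
The monotonicity of the product of state and costate differences is classical \cite{Roc73,McK76}.
Splitting the regret into per-step errors is standard, see \cite{Lin22}, as is the use of random data hidden beyond the forecast for lower bounds, see \cite{LQL21}.
The benefit of committing to a plan has been studied in online optimization \cite{Chen16}.
To our knowledge, the resonance criterion, the estimate behind it (Lemma~\ref{lem:marginal}), and the sharp dependence on the regularity of the prices are new.

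\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, a vector of ones is $\one$, and $\Pi=I_n-\one\one^\top/n$.
Inequalities between vectors hold componentwise, and differential relations hold almost everywhere.
The letters $C$ and $c$ denote positive constants that may change from line to line.
They may depend on the network, the demand, the cost matrices, and the quantities $\mc X_0,\bar\kappa,\alpha,H$ introduced below.
They never depend on the loss matrix $K$, on the particular pair $(r,p)$, or on time intervals and horizons.
The same holds for the named constants $\Lambda,\gamma_0,\tau_0,\tau_1,T_0,H_0$ and for $O(\cdot)$.

%=====================================================================
\section{Preliminaries and Problem Statement}
%=====================================================================
\subsection{Optimal control of DHNs with varying flows}
We use the lumped model of \cite{Rose25}, with unit masses and heat capacities, and let the flows vary.
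The temperatures $x\in\R^n$ obey
\begin{equation}\label{eq:sys}
 \dot x=A(t,q)x+Bu+Ed(t),\qquad A(t,q)=-L(t,q)-K .
\end{equation}
The $m\geq1$ columns of $B$ are standard unit vectors that locate the producers, so $B^\top\one=\one$.
The heat input lies in $\mc U=\{u:u_{\min}\leq u\leq u_{\max}\}$, where $u_{\min}<u_{\max}$.
The term $Ed:\R\to\R^n$ is bounded and measurable.
It collects the consumption and the effect of the ambient temperature.
The loss matrix is $K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$ with arbitrary entries in $[0,\bar\kappa]$, where $\bar\kappa>0$ is fixed.
We write $\kappa=\max_j\kappa_j$.

The flow Laplacian has the form $L(t,q)=L_0(t)+\sum_jq_jL_j$, where $L_0$ is bounded and measurable and the flow decision $q$ lies in a compact convex set $\mc Q$.
Its off-diagonal entries are nonpositive, and by mass balance $L\one=L^\top\one=0$.
The flows are called \emph{prescribed} if $\mc Q=\{0\}$.
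Otherwise, \eqref{eq:sys} is bilinear.
A trajectory $z=(x,u,q)$ is \emph{admissible} if it solves \eqref{eq:sys} with measurable $u(t)\in\mc U$ and $q(t)\in\mc Q$.

The stage cost is
\begin{equation*}
 \ell(t,z)=\tfrac12x^\top Qx+u^\top Sx+x^\top r(t)+u^\top p(t)+g(q),
\end{equation*}
with $Q=Q^\top$ and a continuous convex pumping cost $g$.
Here, $p$ contains the prices, and a temperature reference $x_{\rm n}(t)$ enters through $r=-Qx_{\rm n}$.
The problem $\mc{OCP}(t_0,t_1,x_0)$ is to minimize
\begin{equation*}
 J_{[t_0,t_1]}(z)=\int_{t_0}^{t_1}\ell(t,z(t))\dd t
\end{equation*}
over admissible trajectories with $x(t_0)=x_0$.
Its optimal value is $V(t_0,t_1,x_0)$, and $\mc X_0$ is a nonempty compact set of initial states.

\begin{assumption}[Connectivity and convexity]\label{ass:net}
There are $a>0$ and $P=P^\top\succeq0$ with $S=B^\top P$ such that, for all $t$, $q\in\mc Q$, $K$, and $y\in\R^n$,
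\begin{equation*}
 y^\top L(t,q)y\geq a\|\Pi y\|^2,\qquad
 \tilde Q(t,q):=Q-A(t,q)^\top P-PA(t,q)\succeq aI_n .
\end{equation*}
\fin
\end{assumption}

The first inequality holds if the edges that carry at least some fixed flow always form a connected graph.
The condition on the cost holds with $P=\sigma I_n$ whenever $Q\succ0$ and $S=\sigma B^\top$ with $\sigma\geq0$.
This includes the example in \cite{Rose25}.

\subsection{Recap -- The optimality system}
For bounded measurable $r$ and $p$, optimal solutions exist by Filippov's theorem, since \eqref{eq:sys} is affine and $\ell$ is convex in $(u,q)$.
The terminal state is free, so they satisfy the maximum principle in normal form \cite{Vin00}.
Let $\lambda_{\rm o}$ be the usual costate, which solves $\dot\lambda_{\rm o}=-A^\top\lambda_{\rm o}-Qx-S^\top u-r$ with $\lambda_{\rm o}(t_1)=0$.
In terms of $\lambda=\lambda_{\rm o}+Px$, the conditions read
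\begin{subequations}\label{eq:pmp}
\begin{align}
 \dot\lambda&=-A^\top\lambda-\tilde Qx-r+PEd,\label{eq:costate}\\
 u(t)&\in\operatorname*{argmin}_{\hat u\in\mc U}\ \hat u^\top s(t),\qquad s:=p+B^\top\lambda,\label{eq:switch}\\
 q(t)&\in\operatorname*{argmin}_{\hat q\in\mc Q}\ g(\hat q)+\lambda_{\rm o}^\top A(t,\hat q)x,\label{eq:flow}
\end{align}
\end{subequations}
together with $\lambda(t_1)=Px(t_1)$.
Thus, $u_i=u_{\min,i}$ where $s_i>0$, and $u_i=u_{\max,i}$ where $s_i<0$.
An admissible trajectory with a costate $\lambda$ satisfying \eqref{eq:pmp} is an \emph{extremal}, whether or not the terminal condition holds.

\subsection{Demands, prices, and controllers}
Let $D(t)=-\one^\top Ed(t)$ be the total demand.
The energy balance of the network is
\begin{equation}\label{eq:energy}
 \ddt\,\one^\top x=\one^\top u-D-\one^\top Kx .
\end{equation}

\begin{assumption}[Reserve on average]\label{ass:reserve}
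There are $\tau_D,\delta>0$ such that the moving average $\bar D(t)=\tau_D^{-1}\int_t^{t+\tau_D}D$ satisfies
$\one^\top u_{\min}+\delta\leq\bar D(t)\leq\one^\top u_{\max}-\delta$ for all $t\in\R$.\fin
\end{assumption}

Demand peaks may therefore exceed the installed capacity.
Since $D$ is bounded, so is $b(t):=\int_0^t(D-\bar D)$.

\begin{defi}[Resonant demand]\label{def:res}
The demand is \emph{resonant} if there are a vertex $v$ of $\mc U$, a number $M$, and arbitrarily long intervals $I$ such that
\begin{equation}\label{eq:res}
 \Big|\int_t^{t'}(D-\one^\top v)\Big|\leq M\qquad\text{for all }t,t'\in I .
\end{equation}
Otherwise, it is \emph{nonresonant}.\fin
\end{defi}

A periodic demand is resonant exactly when its mean is one of the finitely many numbers $\one^\top v$.
For $u_{\min}=0$, these are the subset sums of the producer capacities.

For $\alpha\in[0,1]$ and $H>0$, let $\mc P_\alpha(H)$ be the set of measurable pairs $(r,p)$ on $\R$ with $\|r(t)\|,\|p(t)\|\leq H$ and, if $\alpha>0$, with $\|p(t)-p(t')\|\leq H|t-t'|^\alpha$.
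The class $\mc P_0(H)$ allows price jumps.
We set $\alpha_*=\alpha$ if the demand is nonresonant and $\alpha_*=0$ if it is resonant, and we define
\begin{equation}\label{eq:rho}
 \beta=\frac{1+\alpha_*}{1-\alpha_*}\quad(\alpha_*<1),\qquad
 \rho(\tau)=\begin{cases}
 e^{-c\tau},&\alpha_*=1,\\
 (1+\tau)^{1-2\beta}e^{-c\kappa\tau},&\alpha_*<1.
 \end{cases}
\end{equation}
The constant $c$ in $\rho$ follows the convention on constants.

A \emph{controller with forecast horizon $T$} is a rule $\pi$ that assigns an admissible trajectory $z^\pi$ on $[t_0,\infty)$ with $x^\pi(t_0)=x_0$ to every $(t_0,x_0,r,p)$, such that $z^\pi$ on $[t_0,t]$ depends on $(r,p)$ only through their values up to time $t+T$.
The rule may use full knowledge of the network and the demand.
Its worst-case \emph{excess cost per unit time} is
\begin{equation*}
 \mc R(\pi)=\limsup_{\Theta\to\infty}\ \sup\ \frac{J_{[t_0,t_0+\Theta]}(z^\pi)-V(t_0,t_0+\Theta,x_0)}{\Theta},
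\end{equation*}
where the supremum is over $t_0\in\R$, $x_0\in\mc X_0$, and $(r,p)\in\mc P_\alpha(H)$.

%=====================================================================
\section{Main Results}
%=====================================================================
Assumptions~\ref{ass:net} and~\ref{ass:reserve} are in force from now on.
Our central result is the following criterion, whose proof is completed at the end of this section.

\begin{theorem}[Resonance criterion]\label{thm:criterion}
Let Assumptions~\ref{ass:net} and~\ref{ass:reserve} hold, and let the flows be prescribed.
Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] The demand is nonresonant.
\item[(ii)] For all $H$ and $\mc X_0$, there are $C,c>0$ with the following property.
For every $K$ and every $(r,p)\in\mc P_1(H)$, there is a trajectory $\bar x$ on $\R$ such that all solutions of $\mc{OCP}(t_0,t_1,x_0)$ with $t_0<t_1$ and $x_0\in\mc X_0$ satisfy
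\begin{equation*}
 \|x^\star(t)-\bar x(t)\|\leq C\big(e^{-c(t-t_0)}+e^{-c(t_1-t)}\big),\qquad t\in[t_0,t_1].
\end{equation*}
\end{enumerate}
The equivalence also holds if (ii) is required only for $K=0$, or only for all positive definite $K$.\fin
\end{theorem}

The usual bounds on the state and the costate grow without limit as $\kappa\to0$.
The next lemma, proved in the Appendix, replaces them.

\begin{lemma}[Loss-uniform bounds]\label{lem:bounds}
There are constants $\Lambda,\tau_0>0$, independent of $g$, and for every $K$ there are sets $\mc X(t)$ with $\mc X_0\subseteq\mc X(t)\subseteq\{x:\|x\|\leq\Lambda\}$, such that the following holds for all $(r,p)\in\mc P_0(H)$.
Every solution of $\mc{OCP}(t_0,t_1,x_0)$ with $x_0\in\mc X(t_0)$ satisfies $\|x\|,\|\lambda\|\leq\Lambda$ on $[t_0,t_1]$, and $x(t)\in\mc X(t)$ for $t_0\leq t\leq t_1-\tau_0$.\fin
\end{lemma}

%---------------------------------------------------------------------
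\subsection{Loss-uniform turnpikes for DHNs}
%---------------------------------------------------------------------
For optimized flows, the pumping cost has to dominate the bilinear terms.
Let $\Lambda_L$ be a Lipschitz constant of $q\mapsto L(t,q)$, and put $C_0=(1+2\|P\|)\Lambda\Lambda_L$ and $\gamma_0=a/2+2C_0^2/a$.

\begin{assumption}[Pumping cost]\label{ass:pump}
The function $g(q)-\frac{\gamma_0}{2}\|q\|^2$ is convex on $\mc Q$.\fin
\end{assumption}

This assumption is void for prescribed flows.
It is not circular, because $\Lambda$ does not depend on $g$.
Along admissible trajectories, we write $\tilde\ell(z)=\ell(t,z)-\ddt\frac12x^\top Px$.

\begin{lemma}[Comparison with an extremal]\label{lem:compare}
Let Assumption~\ref{ass:pump} hold.
Let $z$ be an extremal and let $\hat z$ be admissible, with $\|x\|,\|\lambda\|,\|\hat x\|\leq\Lambda$.
Then
\begin{equation}\label{eq:compare}
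 \tilde\ell(\hat z)-\tilde\ell(z)+\ddt\,\lambda^\top(\hat x-x)
 \geq\tfrac a4\big(\|\hat x-x\|^2+\|\hat q-q\|^2\big)+\sum_{i=1}^ms_i(\hat u_i-u_i),
\end{equation}
and each term of the sum is nonnegative.
For prescribed flows, the bounds by $\Lambda$ are not needed.\fin
\end{lemma}

\begin{proof}
Put $y=\hat x-x$ and $\Delta=A(t,\hat q)-A(t,q)$, so that $\dot y=A(t,q)y+\Delta\hat x+B(\hat u-u)$.
The left-hand side of \eqref{eq:compare} equals $\ell(t,\hat z)-\ell(t,z)+\ddt(\lambda_{\rm o}^\top y-\frac12y^\top Py)$.
Using the equation for $\lambda_{\rm o}$ and $S=B^\top P$, this becomes
\begin{equation*}
 \tfrac12y^\top\tilde Qy+s^\top(\hat u-u)+\big[g(\hat q)-g(q)+\lambda_{\rm o}^\top\Delta x\big]+\lambda_{\rm o}^\top\Delta y-y^\top P\Delta\hat x .
\end{equation*}
By \eqref{eq:flow} and Assumption~\ref{ass:pump}, the bracket is at least $\frac{\gamma_0}{2}\|\hat q-q\|^2$.
The last two terms together are at least $-C_0\|y\|\|\hat q-q\|$, and they vanish for prescribed flows.
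Young's inequality gives \eqref{eq:compare}, and \eqref{eq:switch} gives the signs.
\end{proof}

Now fix $(r,p)\in\mc P_\alpha(H)$ and two extremals $z^1,z^2$ on $[t_0,t_1]$ whose states and costates are bounded by $\Lambda$.
Put $\xi=x^1-x^2$, $\zeta=\lambda^1-\lambda^2$, and
\begin{equation*}
 \mc E=\|\xi\|^2+\|q^1-q^2\|^2+\|\Pi\zeta\|^2+\kappa^2\|\zeta\|^2+\sum_{i=1}^m|(B^\top\zeta)_i|\,|u^1_i-u^2_i| .
\end{equation*}
Subtracting the costate equations gives
\begin{equation}\label{eq:zeta}
 \dot\zeta=L(t,q^1)^\top\Pi\zeta+K\zeta+\varphi,\qquad
 \|\varphi\|\leq C(\|\xi\|+\|q^1-q^2\|).
\end{equation}
In particular, $\|\dot\zeta\|\leq C\mc E^{1/2}$.
For small $\kappa$, the quadratic terms in $\mc E$ do not control the component of $\zeta$ along $\one$, which is the difference in the value of stored heat.
The following key estimate controls it through the marginal producer.

\begin{lemma}[Marginal producer]\label{lem:marginal}
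There is $\tau_1\geq1$ such that, on every interval $I\subseteq[t_0,t_1]$ of length $\tau_1$,
\begin{equation*}
 \max_I\|\zeta\|\leq C\,W^{\alpha_*/(1+\alpha_*)},\qquad W:=\int_I\mc E\dd t .
\end{equation*}
For $\alpha_*=0$, the right-hand side is read as $C$.\fin
\end{lemma}

\begin{proof}
The case $\alpha_*=0$ is trivial.
Hence, let the demand be nonresonant and $\alpha_*=\alpha>0$.
Choose $\tau_1\geq1$ such that \eqref{eq:res} with $M=2\sqrt n\Lambda+2$ fails for every vertex and every interval of length $\tau_1$.
Since $W\leq C$, we have $W^{1/2}\leq CW^{\alpha/(1+\alpha)}$.

Step 1 (reduction):
By \eqref{eq:zeta}, $\zeta$ varies by at most $CW^{1/2}$ on $I$.
At some time in $I$ we have $\mc E\leq W$.
Let $\mu=\one^\top\zeta/n$ at that time.
Then $\|\zeta-\mu\one\|\leq CW^{1/2}$ on $I$ and $\kappa|\mu|\leq W^{1/2}$.
The claim follows if $\kappa\geq(\sqrt n\Lambda\tau_1)^{-1}$ or if $|\mu|\leq2\max_I\|\zeta-\mu\one\|$.
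After exchanging the extremals if necessary, we may therefore assume
\begin{equation}\label{eq:gap}
 \kappa\sqrt n\Lambda\tau_1\leq1,\qquad s^1_i-s^2_i=(B^\top\zeta)_i\geq\mu/2>0\quad\text{on $I$ for all $i$}.
\end{equation}
It remains to bound $\mu$.

Step 2 (some producer is marginal):
Suppose that, for some $i$, we have $s^1_i\leq0$ at one time in $I$ and $s^2_i\geq0$ at another.
By \eqref{eq:gap}, the continuous function $s_i^1$ takes both values $0$ and $\mu/2$.
Thus, there is a subinterval, of length $\theta$ say, with these values at its ends and with $0<s^1_i<\mu/2$ in its interior.
Since $p$ is $\alpha$-H\"older and $\|\dot\lambda^1\|\leq C$, we have $\mu\leq C\theta^\alpha$.
In the interior, $s^2_i<0<s^1_i$, so $u_i^1$ and $u_i^2$ are at opposite limits.
Hence, $W\geq c\mu\theta\geq c\mu^{1+1/\alpha}$, as required.

Step 3 (no producer is marginal):
Otherwise, for each $i$, either $s^1_i>0$ on all of $I$ or $s^2_i<0$ on all of $I$.
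Then one of $u^1_i,u^2_i$ stays at a fixed limit $v_i$.
For the resulting vertex $v$, \eqref{eq:gap} yields
\begin{equation*}
 \int_I|\one^\top(u^1-v)|\dd t\leq\sum_i\int_I|u^1_i-u^2_i|\dd t\leq 2W/\mu .
\end{equation*}
Integrating the energy balance \eqref{eq:energy} for $z^1$ gives
\begin{equation*}
 \Big|\int_t^{t'}(D-\one^\top v)\Big|\leq2\sqrt n\Lambda+1+2W/\mu\qquad\text{for all }t,t'\in I .
\end{equation*}
The choice of $\tau_1$ forces $\mu\leq2W\leq CW^{1/2}$.
\end{proof}

\begin{proposition}[Extremals approach each other]\label{prop:decay}
Under Assumption~\ref{ass:pump}, the two extremals satisfy
\begin{equation}\label{eq:decay}
 \int_{t_0+\tau}^{t_1-\tau}\mc E\dd t\leq C\rho(\tau),\qquad 0\leq\tau\leq(t_1-t_0)/2 .
\end{equation}
If, in addition, $\alpha_*<1$ and $x^1(t_0)=x^2(t_0)$, then
\begin{equation}\label{eq:costatedecay}
 \|\lambda^1(t_0)-\lambda^2(t_0)\|\leq C(1+t_1-t_0)^{1-\beta}.
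\end{equation}
\fin
\end{proposition}

\begin{proof}
Step 1 (a monotone quantity):
Apply \eqref{eq:compare} in both directions and add the results to obtain
\begin{equation*}
 -\ddt\,\zeta^\top\xi\geq\tfrac a2\big(\|\xi\|^2+\|q^1-q^2\|^2\big)+\sum_i|(B^\top\zeta)_i|\,|u^1_i-u^2_i| .
\end{equation*}
Moreover, \eqref{eq:zeta}, Assumption~\ref{ass:net}, inequality \eqref{eq:coercive} from the Appendix, and Young's inequality give
\begin{equation*}
 \ddt\,\kappa\|\zeta\|^2\geq c\kappa^2\|\zeta\|^2-C\|\varphi\|^2,\qquad
 \ddt\|\Pi\zeta\|^2\geq a\|\Pi\zeta\|^2-C\kappa^2\|\zeta\|^2-C\|\varphi\|^2 .
\end{equation*}
Choose a small $\theta_1>0$ and then a small $\theta_2>0$.
The function $G=-\zeta^\top\xi+\theta_1\kappa\|\zeta\|^2+\theta_2\|\Pi\zeta\|^2$ then satisfies
\begin{equation}\label{eq:G}
 \dot G\geq c\,\mc E,\qquad |G|\leq C\|\zeta\|\,\mc E^{1/2}\leq C .
\end{equation}
Since $\kappa\|\zeta\|\leq\mc E^{1/2}$, it follows that $\dot G\geq c\kappa|G|$.

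Step 2 (a recursion):
Let $\nu=\frac12+\frac{\alpha_*}{1+\alpha_*}\leq1$.
Let $I$ be an interval of length $\tau_1$, and let $\Delta G\geq cW$ be the increment of $G$ over $I$.
At a time with $\mc E\leq W$, Lemma~\ref{lem:marginal} and \eqref{eq:G} give $|G|\leq CW^\nu$.
Therefore, $\max_I|G|\leq CW^\nu+\Delta G\leq C(\Delta G)^\nu$.

Suppose that $G(t)>0$, and put $G_j=G(t+j\tau_1)$ as long as $t+j\tau_1\leq t_1$.
We have shown that
\begin{equation*}
 G_{j+1}-G_j\geq c\,G_{j+1}^{1/\nu}.
\end{equation*}
If $\alpha_*=1$, then $\nu=1$, and the bound on $G$ yields $G(t)\leq Ce^{-c(t_1-t)}$.
If $\alpha_*<1$, then $\varepsilon:=1/\nu-1=1/(2\beta-1)$ is positive, and convexity gives
\begin{equation*}
 G_j^{-\varepsilon}-G_{j+1}^{-\varepsilon}\geq\varepsilon\,G_{j+1}^{-1-\varepsilon}(G_{j+1}-G_j)\geq c .
\end{equation*}
Summation yields $G(t)\leq C(1+t_1-t)^{1-2\beta}$.
We use this bound at $t'=(t+t_1)/2$ and combine it with $G(t)\leq e^{-c\kappa(t'-t)}G(t')$.
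In both cases, $G(t)\leq C\rho(t_1-t)$.
The same argument for $-G$ in reversed time gives $G(t)\geq-C\rho(t-t_0)$.
Integrating the first inequality in \eqref{eq:G} proves \eqref{eq:decay}.

Step 3 (equal initial states):
Let $\tau=(t_1-t_0)/2$.
We may assume $\tau\geq\tau_1$.
Since $\xi(t_0)=0$, we have $G(t_0)\geq0$, and so $\int_{t_0}^{t_0+\tau}\mc E\leq C\tau^{1-2\beta}$.
Some interval of length $\tau_1$ in $[t_0,t_0+\tau]$ thus has $W\leq C\tau^{-2\beta}$.
On it, Lemma~\ref{lem:marginal} gives $\|\zeta\|\leq C\tau^{1-\beta}$, because $2\beta\alpha_*/(1+\alpha_*)=\beta-1$.
By the Cauchy--Schwarz inequality, $\int_{t_0}^{t_0+\tau}\|\dot\zeta\|\leq C\tau^{1-\beta}$ as well.
This proves \eqref{eq:costatedecay}.
\end{proof}

\begin{theorem}[Loss-uniform turnpike]\label{thm:turnpike}
Let Assumptions~\ref{ass:net}--\ref{ass:pump} hold.
For every $K$ and every $(r,p)\in\mc P_\alpha(H)$, there is a bounded admissible trajectory $\bar z$ on $\R$ such that all solutions of $\mc{OCP}(t_0,t_1,x_0)$ with $t_0<t_1$ and $x_0\in\mc X_0$ satisfy
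\begin{equation}\label{eq:turnpike}
 \int_{t_0+\tau}^{t_1-\tau}\big(\|x^\star-\bar x\|^2+\|q^\star-\bar q\|^2\big)\dd t\leq C\rho(\tau),\qquad0\leq\tau\leq(t_1-t_0)/2,
\end{equation}
with $\rho$ from \eqref{eq:rho}.
The pair $(\bar x,\bar q)$ is unique.\fin
\end{theorem}

\begin{proof}
Let $z^k$ solve $\mc{OCP}(-k,k,x_0')$ for a fixed $x_0'\in\mc X_0$.
By Lemma~\ref{lem:bounds} and \eqref{eq:decay}, $(x^k,q^k)$ is a Cauchy sequence in $L^2$ on every bounded interval.
The states are uniformly bounded and uniformly Lipschitz, so they converge locally uniformly.
Along a subsequence, $u^k$ converges weakly on bounded intervals.
Passing to the limit in the integral form of \eqref{eq:sys} gives an admissible $\bar z$.
Apply \eqref{eq:decay} to $z^\star$ and $z^k$ on $[t_0,t_1]$ and let $k\to\infty$ to obtain \eqref{eq:turnpike}.
Any pair that satisfies \eqref{eq:turnpike} is the limit of $(x^k,q^k)$, which proves uniqueness.
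\end{proof}

For $\tau=0$, \eqref{eq:turnpike} shows that $\|x^\star-\bar x\|>\varepsilon$ for a total time of at most $C/\varepsilon^2$.
This is the measure turnpike property for the temperatures, and it holds for all bounded measurable prices.
Through \eqref{eq:sys}, the heat injected at each vertex during intervals of fixed length converges as well.
We make no claim on the instantaneous values of $u^\star$.

%---------------------------------------------------------------------
\subsection{Closed-loop guarantees}
%---------------------------------------------------------------------
The controller $\mathrm{MPC}_{T,h}$ solves $\mc{OCP}(t_k,t_k+T,x(t_k))$ at the times $t_k=t_0+kh$ and applies a solution on $[t_k,t_{k+1}]$.
It uses no terminal ingredients and no data beyond $t_k+T$.

\begin{theorem}[Excess cost of MPC]\label{thm:mpc}
Let Assumptions~\ref{ass:net}--\ref{ass:pump} hold, and let $T\geq4\tau_0$ and $0<h\leq T/2$.
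Then
\begin{equation*}
 \mc R(\mathrm{MPC}_{T,h})\leq C\rho(T)/h .
\end{equation*}
For $x_0\in\mc X_0$ and $(r,p)\in\mc P_\alpha(H)$, the closed-loop state $x_{\rm cl}$ is bounded by $\Lambda$, and
\begin{equation*}
 \limsup_{\Theta\to\infty}\frac1\Theta\int_{t_0}^{t_0+\Theta}\|x_{\rm cl}-\bar x\|^2\dd t\leq C\rho(T)/h .
\end{equation*}
\fin
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounds} and induction, $x_{\rm cl}(t)\in\mc X(t)$ for all $t\geq t_0$.
Put $t_{\rm f}=t_0+\Theta$, and consider a step with $t_k+T\leq t_{\rm f}$.
Let $z$ be its plan, with costate $\lambda$, and define
\begin{equation*}
 \Gamma_k(t)=J_{[t_k,t]}(z)+V(t,t_{\rm f},x(t))-V(t_k,t_{\rm f},x(t_k)).
\end{equation*}
By dynamic programming, $\Gamma_k$ is nondecreasing.
We can therefore bound $\Gamma_k(t_{k+1})$ by $\Gamma_k(t)$ at a time $t\in[t_k+T/2,t_k+3T/4]$ of our choice.

Step 1 (one plan):
Let $z'$ solve $\mc{OCP}(t_k,t_{\rm f},x(t_k))$, and let $z''$ solve $\mc{OCP}(t,t_{\rm f},x(t))$.
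Lemma~\ref{lem:bounds} applies to both, since $t\leq t_k+T-\tau_0$.
Integrate \eqref{eq:compare} with $\hat z=z'$, using the extremal $z$ on $[t_k,t]$ and the extremal $z''$ on $[t,t_{\rm f}]$.
As $\lambda''(t_{\rm f})=Px''(t_{\rm f})$, the boundary terms at $t_{\rm f}$ add up to $\frac12(x'-x'')^\top P(x'-x'')\geq0$.
We obtain $-\Gamma_k(t)\geq(\lambda''(t)-\lambda(t))^\top(x'(t)-x(t))$, and hence
\begin{equation}\label{eq:step}
 \Gamma_k(t_{k+1})\leq\|\lambda''(t)-\lambda(t)\|\,\|x'(t)-x(t)\| .
\end{equation}
By \eqref{eq:decay} for $z$ and $z'$ on $[t_k,t_k+T]$, we can choose $t$ such that $\|x'(t)-x(t)\|^2\leq C\rho(T/4)/T$.
If $\alpha_*<1$, then \eqref{eq:costatedecay} for $z$ and $z''$ on $[t,t_k+T]$ bounds the first factor in \eqref{eq:step} by $CT^{1-\beta}$.
If $\alpha_*=1$, we bound it by $2\Lambda$.
In both cases, $\Gamma_k(t_{k+1})\leq C\rho(T)$ after decreasing $c$.

Step 2 (summation):
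There are at most $\Theta/h$ such steps, and the values of $V$ telescope.
The remaining interval has length at most $T$, so its contribution is bounded independently of $\Theta$, $t_0$, $x_0$, and $(r,p)$.
This proves the bound on $\mc R$.
Finally, let $z^\star$ solve $\mc{OCP}(t_0,t_{\rm f},x_0)$.
Integrating \eqref{eq:compare} for $z^\star$ and the closed loop shows that the excess cost is at least $\frac a4\int_{t_0}^{t_{\rm f}}\|x_{\rm cl}-x^\star\|^2$.
The last claim now follows from \eqref{eq:turnpike} with $\tau=0$.
\end{proof}

%---------------------------------------------------------------------
\subsection{Converse results}
%---------------------------------------------------------------------
For $\alpha_*<1$ and $h=T/2$, Theorem~\ref{thm:mpc} gives the excess cost $CT^{-2\beta}e^{-c\kappa T}$.
With prescribed flows, no controller improves on this power of $T$, whatever the network and the demand.

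\begin{theorem}[Lower bound for all controllers]\label{thm:lower}
Let Assumptions~\ref{ass:net} and~\ref{ass:reserve} hold, let the flows be prescribed, and let $\alpha_*<1$.
There are $H_0$ and $T_0$ such that, for $H\geq H_0$, $T\geq T_0$, and every $K$, each controller $\pi$ with forecast horizon $T$ satisfies
\begin{equation*}
 \mc R(\pi)\geq c\,T^{-2\beta}e^{-C\kappa T}.
\end{equation*}
\fin
\end{theorem}

\begin{proof}
We construct pairs of extremals that separate while their data still agree.
The constants in this proof do not depend on $H$.
Put $N=2\lceil T\rceil$, and define $\eta\leq N^{-2}$ by
\begin{equation}\label{eq:eta}
 \eta^{1-\alpha_*}=N^{-2}e^{-\kappa N}.
\end{equation}
Let $\Theta$ be a multiple of $2N+2$, and divide $[t_0,t_0+\Theta]$ into blocks of length $2N+2$.
If the demand is resonant, choose $t_0$ such that \eqref{eq:res} holds on $[t_0,t_0+\Theta]$.
Otherwise, take $t_0=0$.
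Within a block, we measure time from its beginning.

Step 1 (two inputs):
On the part $[0,N]$ of each block, we construct admissible inputs $u^-\leq u^+$ and a function $\psi$ with values in $[-1,1]^m$ such that
\begin{enumerate}
\item[(a)] $u^+_i=u_{\max,i}$ where $\psi_i<1$, and $u^-_i=u_{\min,i}$ where $\psi_i>-1$;
\item[(b)] $c\eta\leq\int_k^{k+1}\one^\top(u^+-u^-)\leq C\eta$ for $k=0,\dots,N-1$;
\item[(c)] $|\int_0^t(\one^\top u^\pm-\bar D)|\leq C$ for $t\in[0,N]$;
\item[(d)] $\|\psi(t)-\psi(t')\|\leq C\eta^{-\alpha_*}|t-t'|^\alpha$ for $t\neq t'$.
\end{enumerate}

For resonant demand, let $v$ be the vertex in \eqref{eq:res}.
Take the constant values $(u_i^-,u_i^+,\psi_i)=(v_i,v_i+\eta,1)$ if $v_i=u_{\min,i}$, and $(v_i-\eta,v_i,-1)$ otherwise.
These inputs are admissible for large $N$.
Property (c) follows from \eqref{eq:res}, the boundedness of $b$, and $\eta N\leq1$.
The other properties are immediate.

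For nonresonant demand, choose a closed interval $I_k$ centered in each $[k,k+1]$.
Let $u^-=u_{\max}$ on $F=\bigcup_kI_k$ and $u^-=u_{\min}$ elsewhere, and fix the lengths by $\int_k^{k+1}(\one^\top u^--\bar D)=0$.
By Assumption~\ref{ass:reserve}, these lengths are bounded away from $0$ and $1$.
Let $u^+=u_{\max}$ where $\operatorname{dist}(t,F)<\eta$ and $u^+=u_{\min}$ elsewhere, and put
\begin{equation*}
 \psi_i(t)=\min\{1,\ 2\operatorname{dist}(t,F)/\eta-1\}.
\end{equation*}
Then (a)--(c) hold for large $N$.
Property (d) follows from $|\psi_i(t)-\psi_i(t')|\leq2\min\{1,|t-t'|/\eta\}$ and $\alpha_*=\alpha$.

Step 2 (one price for both inputs):
On $[0,N]$, define
\begin{equation*}
 \dot\xi=A\xi+\tfrac12B(u^+-u^-),\quad\xi(0)=0,\qquad
 \dot\zeta=-A^\top\zeta-\tilde Q\xi,\quad\zeta(N)=-Z\one ,
\end{equation*}
where $Z>0$ is chosen below.
For $t\geq t'$, the transition matrix $\Phi(t,t')$ of $A$ has nonnegative entries and norm at most one.
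Since $\one^\top A=-\one^\top K$, it also satisfies $\Phi(t,t')^\top\one\geq e^{-\kappa(t-t')}\one$.
Thus, (b) gives
\begin{equation}\label{eq:xi}
 \|\xi\|\leq C\eta N\ \text{ on }[0,N],\qquad
 \one^\top\xi\geq c\eta Ne^{-\kappa N}\ \text{ on }[N/4,N].
\end{equation}
It follows that $\zeta(t)=-Z\Phi(N,t)^\top\one+O(\eta N^2)$.
Let $Z$ be a sufficiently large constant multiple of $e^{\kappa N}\eta N^2=\eta^{\alpha_*}$.
Then $\zeta\leq0$ and $\|\zeta\|+\|\dot\zeta\|\leq C\eta^{\alpha_*}$ on $[0,N]$.

Set $p_i=\psi_i\,|(B^\top\zeta)_i|$.
By (d), this price is bounded and $\alpha$-H\"older with a constant $C$.
For $\sigma\in\{-1,1\}$,
\begin{equation*}
 p_i+\sigma(B^\top\zeta)_i=(\psi_i-\sigma)\,|(B^\top\zeta)_i| .
\end{equation*}
Hence, by (a), the input $u^\pm$ satisfies \eqref{eq:switch} with the costate $\pm\zeta$.

Step 3 (joining the blocks):
Assign a sign $\sigma_j$ to block $j$, and write $\sigma=(\sigma_j)_j$.
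Define $u^\sigma$, $\lambda^\sigma$, and $p$ on block $j$ as follows.
\begin{itemize}
\item On $[0,N]$, use the price from Step 2, the input $u^+$ or $u^-$ according to $\sigma_j$, and $\lambda^\sigma=\sigma_j\zeta$.
\item On $[N,N+1]$, let $p$ and $\lambda^\sigma$ go linearly to zero, and choose $u^\sigma$ by \eqref{eq:switch}.
\item On $[N+1,2N+1]$, let $p=0$ and $\lambda^\sigma=0$, so that every input satisfies \eqref{eq:switch}.
Choose $u^\sigma$ such that $\one^\top u^\sigma-\bar D$ is constant and the imbalance $\int(\one^\top u^\sigma-\bar D)$, accumulated since $t_0$, returns to zero.
\item On $[2N+1,2N+2]$, let $\lambda^\sigma=0$, let $p$ go linearly to its initial value in the next block (if there is one), and choose $u^\sigma$ by \eqref{eq:switch}.
\end{itemize}
On the two unit intervals, ties are resolved in favor of $u_{\min,i}$.
By (c), the imbalance to be removed is at most $C$.
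The third part is therefore admissible once $C/N\leq\delta$, and the imbalance is bounded by $C$ at all times.
Fix $x_0\in\mc X_0$.
By Lemma~\ref{lem:adm}(ii) in the Appendix, the state $x^\sigma$ generated by $u^\sigma$ from $x_0$ is bounded by $C$.

Inside each block, put
\begin{equation*}
 r^\sigma=PEd-\dot\lambda^\sigma-A^\top\lambda^\sigma-\tilde Qx^\sigma .
\end{equation*}
Then $z^\sigma=(x^\sigma,u^\sigma,0)$ is an extremal on each block, although $\lambda^\sigma$ jumps between blocks.
Outside $[t_0,t_0+\Theta]$, extend $r^\sigma$ by zero and $p$ continuously by constants.
Then $(r^\sigma,p)\in\mc P_\alpha(H_0)$ for a constant $H_0$, and $p$ does not depend on $\sigma$.

On the part $[0,N]$ of block $j$, we have $x^\sigma=x^\circ+\sigma_j\xi$, where $x^\circ$ depends only on earlier signs.
By the equation for $\zeta$, we have $r^\sigma=PEd-\tilde Qx^\circ$ there, which also depends only on earlier signs.
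Since $T\leq N/2$, the same is true of the state $x^\pi$ of the controller on $[0,N/2]$.

Step 4 (averaging):
Integrate \eqref{eq:compare} over each block, with the extremal $z^\sigma$ and with $\hat z=z^\pi$.
The costate vanishes at the end of each block.
Using $P\succeq0$ and the bound on $x^\sigma$ at the final time, we get
\begin{equation*}
 J(z^\pi)-J(z^\sigma)\geq\frac a4\int_{t_0}^{t_0+\Theta}\|x^\pi-x^\sigma\|^2\dd t+\sum_j\sigma_jY_j-C ,
\end{equation*}
where $J=J_{[t_0,t_0+\Theta]}$ and $Y_j$ is the value of $\zeta^\top(x^\pi-x^\sigma)$ at the beginning of block $j$.

Now let the signs be independent and uniformly distributed.
Since $Y_j$ depends only on earlier signs, the sum has mean zero.
On the part $[N/4,N/2]$ of block $j$, the mean of $\|x^\pi-x^\circ-\sigma_j\xi\|^2$ is at least $\|\xi\|^2$.
By \eqref{eq:xi} and $V\leq J(z^\sigma)$, some choice of signs therefore gives
\begin{equation*}
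 J(z^\pi)-V(t_0,t_0+\Theta,x_0)\geq c\,\Theta\,\eta^2N^2e^{-2\kappa N}-C .
\end{equation*}
By \eqref{eq:eta}, $\eta N=N^{-\beta}e^{-\kappa N/(1-\alpha_*)}$.
Letting $\Theta\to\infty$ completes the proof.
\end{proof}

A faster turnpike would make MPC violate this bound.
To state the consequence, let
\begin{equation*}
 \Xi(\tau)=\sup\Big(\frac1{2\tau}\int_{t_0+\tau}^{t_0+3\tau}\|x^\star-\bar x\|^2\dd t\Big)^{1/2},
\end{equation*}
where the supremum is over $(r,p)\in\mc P_\alpha(H)$ and all solutions of $\mc{OCP}(t_0,t_1,x_0)$ with $x_0\in\mc X_0$ and $t_1\geq t_0+4\tau$.

\begin{corollary}[Sharp turnpike rates]\label{cor:sharp}
Let Assumptions~\ref{ass:net} and~\ref{ass:reserve} hold, let the flows be prescribed, and let $\alpha_*<1$.
If $H$ is sufficiently large and $\mc X_0$ contains a sufficiently large ball around the origin, then
\begin{equation*}
 c\,\tau^{-\beta}e^{-C\kappa\tau}\leq\Xi(\tau)\leq C\,\tau^{-\beta}e^{-c\kappa\tau}
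\end{equation*}
for all $K$ and all $\tau\geq C$.
The lower bound holds whichever trajectory $\bar x$ is assigned to each pair $(r,p)$.\fin
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:turnpike}.
For the lower bound, apply Theorems~\ref{thm:mpc} and~\ref{thm:lower} with the initial set $\{0\}$, the class $\mc P_\alpha(H_0)$, $T=4\tau$, and $h=2\tau$.
Let $\Lambda$ be the corresponding constant from Lemma~\ref{lem:bounds}.
Suppose that $\Xi$ is defined with $H\geq H_0$ and $\mc X_0\supseteq\{x:\|x\|\leq\Lambda\}$.
Then the solutions $z$ and $z'$ in \eqref{eq:step} both take part in the supremum defining $\Xi(\tau)$.
Hence, we can choose $t\in[t_k+2\tau,t_k+3\tau]$ with $\|x'(t)-x(t)\|\leq C\,\Xi(\tau)$.
The first factor in \eqref{eq:step} is still at most $C\tau^{1-\beta}$, so
\begin{equation*}
 c\,\tau^{-2\beta}e^{-C\kappa\tau}\leq\mc R(\mathrm{MPC}_{4\tau,2\tau})\leq C\,\tau^{-\beta}\,\Xi(\tau).\qedhere
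\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $\alpha=1$.
If the demand is nonresonant, then \eqref{eq:turnpike} holds with $\rho(\tau)=e^{-c\tau}$.
The function $x^\star-\bar x$ is bounded and Lipschitz with a constant $C$.
Therefore, $\|x^\star(t)-\bar x(t)\|^3\leq C\int_{t-1}^{t+1}\|x^\star-\bar x\|^2$ for $t\in[t_0+1,t_1-1]$, and (ii) follows.

If the demand is resonant, then $\beta=1$.
For large $H$, $\mc X_0$, and $\tau$, Corollary~\ref{cor:sharp} gives $\Xi(\tau)\geq c/\tau$, both for $K=0$ and for $K=\tau^{-1}I_n$.
Statement (ii) would give $\Xi(\tau)\leq Ce^{-c\tau}$, a contradiction.
\end{proof}

%=====================================================================
\section{Analytical Example}
%=====================================================================
Consider one lossless tank with two producers,
\begin{equation*}
 \dot x=u_1+u_2-D,\qquad\mc U=[0,1]^2,\qquad\ell=\tfrac12x^2+rx+p^\top u,
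\end{equation*}
with $\mc X_0=[-1,1]$ and a constant demand $D\in(0,2)$.
The only resonant value is $D=1$.

We first show that resonance matters even for constant data.
Let $r=0$ and $p=(1,3)$.
For $D\neq1$, the turnpike is exponential by Theorem~\ref{thm:criterion}.
For $D=1$, $x_0=-1$, and $\varepsilon\in(0,1)$, apply $u=(1,1)$ for the time $1-\varepsilon$, then $u=(1,0)$ for the time $2/\varepsilon$, and finally $u=(0,0)$ for the time $\sqrt{2+\varepsilon^2}-\varepsilon$.
Let $T$ be the total time.
The solution of $\dot\lambda=-x$ with $\lambda(T)=0$ is increasing and equals $-3$ and $-1$ at the two switching times.
Thus, \eqref{eq:pmp} holds, and the trajectory is optimal by Lemma~\ref{lem:compare}.
Throughout its middle part, it stays at the distance $\varepsilon\sim2/T$ from the turnpike $\bar x=0$.

Next, we show that the factor $1/h$ in Theorem~\ref{thm:mpc} cannot be replaced by $1/T$.
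Let $D=1$, $1\leq h\leq T/2$, and $x_0=\varepsilon=1/(4T)$.
Let $\omega$ be a triangular wave between $1$ and $2$ with slopes $\pm\varepsilon$.
Call step $k$ \emph{active} if $\omega$ increases on $[t_k,t_k+T]$, and give the active steps the alternating signs $\sigma_k=1,-1,1,\dots$.
Let $\chi$ be the piecewise linear function with $\chi(t_k+T)=\sigma_k\omega(t_k+T)$ at active steps and $\chi(t_k+T)=0$ at the others, extended by a constant before $t_0+T$.
Take $p=(\chi-\omega,\chi+\omega)$ and $r=\dot\chi$.
These data lie in $\mc P_1(H)$ for an absolute constant $H$.

The function $\hat\lambda=\lambda+\chi$ satisfies $\ddt\hat\lambda=-x$ and $\hat\lambda(t_k+T)=\chi(t_k+T)$, and $s=(\hat\lambda-\omega,\hat\lambda+\omega)$.
At an inactive step, it is optimal to keep $x=\pm\varepsilon$, since then $|\hat\lambda|\leq1/4<\omega$.
At an active step, it is optimal to move at full speed from $\sigma_k\varepsilon$ to $-\sigma_k\varepsilon$ and to stay there.
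Indeed, $\sigma_k\hat\lambda\geq\omega$ during the move and $\sigma_k\hat\lambda=\omega$ afterwards.
Now
\begin{equation*}
 \ell=\ddt(\chi x)+\chi-\omega+\tfrac12x^2+\omega(1-u_1+u_2),\qquad 1-u_1+u_2\geq|\dot x| .
\end{equation*}
Through the last two terms, each active step costs at least $2\varepsilon$, whereas the constant input $(1,0)$ costs $\varepsilon^2/2$ per unit time.
Each period of $\omega$ has length $8T$ and contains at least $2T/h$ active steps.
Hence, $\mc R(\mathrm{MPC}_{T,h})\geq1/(16Th)$, which matches Theorem~\ref{thm:mpc}.
In the worst case, re-planning at unit intervals is thus worse than re-planning every $T/2$ by a factor of order $T$.

%=====================================================================
\section{Conclusions and Outlook}
%=====================================================================
Under Assumptions~\ref{ass:net} and~\ref{ass:reserve} and for prescribed flows, two properties of the data determine the order of the forecast horizon that a nearly lossless DHN needs in the worst case: the regularity of the prices and the resonance of the demand with the producer limits.
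For an excess cost $\varepsilon$ per unit time, a horizon of order $\log(1/\varepsilon)$ suffices with Lipschitz prices and nonresonant demand.
With $\alpha$-H\"older prices, $\alpha<1$, and nonresonant demand, the order $\varepsilon^{-(1-\alpha)/(2+2\alpha)}$ is necessary and sufficient.
With resonant demand, the order is $\varepsilon^{-1/2}$.

The lower bounds use the freedom in the temperature reference as well as in the price, so particular data may behave better.
The constants depend on the network and on the demand, and we have not optimized them.
Hard temperature constraints, several hydraulically separate circuits, and optimized flows with a weakly convex pumping cost are not covered and remain to be studied.

%=====================================================================
\section*{Appendix}
%=====================================================================
For every index $j$, we have $\|y\|\leq C(|y_j|+\|\Pi y\|)$.
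Choosing $j$ with $\kappa_j=\kappa$ and using Assumption~\ref{ass:net} gives
\begin{equation}\label{eq:coercive}
 -y^\top Ay\geq a\|\Pi y\|^2+\kappa y_j^2\geq c\kappa\|y\|^2 .
\end{equation}
We use the corrected energy $\omega=\one^\top x+b(t)$, which by \eqref{eq:energy} satisfies
\begin{equation}\label{eq:omega}
 \dot\omega=\one^\top u-\bar D-\one^\top Kx .
\end{equation}

\begin{lemma}[Admissible trajectories]\label{lem:adm}
The following holds with constants independent of $H$ and $g$.
(i) There are constants $C_1,C_2$ such that $\mc Y=\{x:\kappa\|x\|\leq C_1,\ \|\Pi x\|\leq C_2\}$ contains $\mc X_0$ and is forward invariant for all admissible inputs.
On $\mc Y$, we have $x=(\omega/n)\one+O(1)$ and $|\dot\omega|\leq C$.
(ii) If $x(t_0)\in\mc X_0$ and the imbalance $\iota(t)=\int_{t_0}^t(\one^\top u-\bar D)$ is bounded, then $\|x\|\leq C(1+\sup|\iota|)$.\fin
\end{lemma}

\begin{proof}
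By \eqref{eq:coercive} and $\Pi L=L\Pi=L$,
\begin{equation}\label{eq:norms}
 \ddt\|x\|\leq-c\kappa\|x\|+C,\qquad\ddt\|\Pi x\|\leq-a\|\Pi x\|+\kappa\|x\|+C .
\end{equation}
Choosing first $C_1$ and then $C_2$ large proves (i).
For (ii), put $\hat\kappa=\one^\top K\one/n\geq\kappa/n$.
By (i) and \eqref{eq:omega},
$\ddt(\omega-\iota)=-\hat\kappa(\omega-\iota)+O\big(\hat\kappa(1+|\iota|)\big)$.
This bounds $\omega-\iota$, and hence $x$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
Consider an optimal solution that starts in $\mc Y$.
Put $M=\max\{1,\max_{[t_0,t_1]}|\omega|\}$ and $\mu=\one^\top\lambda/n$.
Then $\|x\|\leq CM$ and $\kappa M\leq C$.
We do not use \eqref{eq:flow}, so no constant depends on $g$.

Step 1 (the costate):
The terminal value and the forcing in \eqref{eq:costate} are $O(M)$.
The argument for \eqref{eq:norms}, in reversed time, gives
\begin{equation}\label{eq:lam}
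 \kappa\|\lambda\|+\|\Pi\lambda\|\leq CM .
\end{equation}
Hence, there is a constant $C_3$ such that $|\mu(t_1)|<C_3M$, that $\mu\geq C_3M$ implies $u=u_{\min}$, and that $\mu\leq-C_3M$ implies $u=u_{\max}$.
Moreover,
\begin{equation}\label{eq:mu}
 n\dot\mu=\one^\top K\lambda-(\one^\top\tilde Q\one/n)\,\omega+O(1),\qquad\one^\top\tilde Q\one/n\geq a .
\end{equation}

We next choose, in this order, small constants $\theta\in(0,1/8]$ and $\kappa_*>0$ and a large constant $M_0>1$, such that for $\kappa\leq\kappa_*$ and $M\geq M_0$,
\begin{align}
 \mu\leq-C_3M,\quad|\omega|\leq2\theta M\quad&\Longrightarrow\quad\dot\omega\geq\delta/2,\label{eq:impA}\\
 \mu\leq C_3M,\quad\omega\geq\theta M\quad&\Longrightarrow\quad n\dot\mu\leq-a\theta M/2 .\label{eq:impB}
\end{align}
For \eqref{eq:impA}, use \eqref{eq:omega}, Assumption~\ref{ass:reserve}, and $|\one^\top Kx|\leq C\kappa(\theta M+1)\leq C(\theta+\kappa_*)$.
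For \eqref{eq:impB}, note that $\lambda\leq CM\one$ by \eqref{eq:lam}, so $\one^\top K\lambda\leq C\kappa_*M$ in \eqref{eq:mu}.
Put $\tau_0=4nC_3/(a\theta)$.
Increase $M_0$ so that $\omega$ changes by at most $M_0/4$ in time $\tau_0$, and so that all components of $x$ have the sign of $\omega$ when $|\omega|\geq M_0/2$.

Step 2 (a large energy surplus decreases):
Let $\kappa\leq\kappa_*$, $M\geq M_0$, $t\leq t_1-\tau_0$, and $\omega(t)\geq M/2$.
We claim that $\mu(t)>C_3M$.
Suppose not.
Since $\omega\geq M/4\geq2\theta M$ on $[t,t+\tau_0]$, \eqref{eq:impB} gives $\mu(t+\tau_0)\leq-C_3M$.
From then on, $\mu$ keeps decreasing as long as $\omega\geq\theta M$, and \eqref{eq:impA} prevents $\omega$ from falling from $2\theta M$ to $\theta M$.
Thus, $\mu(t_1)\leq-C_3M$, a contradiction.

Consequently, $u=u_{\min}$ and $x\geq0$ at such times, so $\dot\omega\leq-\delta$ by \eqref{eq:omega}.
Reversing all signs gives $\dot\omega\geq\delta$ when $t\leq t_1-\tau_0$ and $\omega(t)\leq-M/2$.
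Therefore, $|\omega|\leq\max\{|\omega(t_0)|,M/2\}$ on $[t_0,t_1-\tau_0]$, and
\begin{equation*}
 M\leq\max\{|\omega(t_0)|,M/2\}+M/4 .
\end{equation*}
The last inequality also holds if $t_1-t_0<\tau_0$.
It follows that $M\leq\frac43|\omega(t_0)|$ and that $|\omega|\leq|\omega(t_0)|$ on $[t_0,t_1-\tau_0]$.

Step 3 (conclusion):
For $\kappa\leq\kappa_*$, put $\mc X(t)=\{x\in\mc Y:|\one^\top x+b(t)|\leq M_1\}$, with $M_1\geq M_0$ so large that these sets contain $\mc X_0$.
Let $x_0\in\mc X(t_0)$.
If $M<M_0$, the solution stays in $\mc X(t)$ trivially.
If $M\geq M_0$, Step 2 gives the asserted invariance and $M\leq2M_1$.
For $\kappa>\kappa_*$, take $\mc X(t)=\mc Y$, which is invariant and bounded by $C_1/\kappa_*$.
In all cases, $M\leq C$ and $\|x\|\leq C$.

It remains to bound $\mu$.
By \eqref{eq:lam} and \eqref{eq:mu}, $|\dot\mu|\leq C$.
Choose a constant $\kappa_{**}>0$ such that $|\one^\top Kx|\leq\delta/2$ for $\kappa\leq\kappa_{**}$.
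For $\kappa>\kappa_{**}$, \eqref{eq:lam} already bounds $\lambda$.
For $\kappa\leq\kappa_{**}$, the energy $\omega$ is monotone with speed at least $\delta/2$ on every interval where $|\mu|\geq C_3M$.
Such intervals therefore have length at most $C$.
Since $|\mu(t_1)|<C_3M$, we conclude that $|\mu|\leq C$, and \eqref{eq:lam} gives $\|\lambda\|\leq C$.
\end{proof}

\end{document}
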